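\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LR}{\mathrm{LR}}

\begin{document}

\title{The Cost of Channel Memory for In-Order\\ Network Coding Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a file is broadcast to $N$ receivers by random linear network coding over batches of $K$ packets, and that the receivers discard out-of-order packets. Skevakis and Lambadaris showed that the Least Received (LR) scheduling policy is optimal for two receivers with memoryless ON/OFF channels. We ask how much throughput remains when the channels have memory.

The channels are independent, each is ON with a fixed probability $p=1-q\in(0,1)$, and $N\to\infty$. For Gilbert--Elliott channels with a common coherence time of at least $KN$ slots, we show that LR has throughput $(1+o(1))\ln N/(qN)$, whereas the optimum is $\Theta(1/\ln N)$. We then find the worst case over all stationary ergodic channels. For every $K$, it is $(1+o(1))\log_{1/p}N/N$ for the best policy and $(1+o(1))/(qN)$ for LR. Both are attained by Gilbert--Elliott channels with geometrically separated coherence times, on which even knowledge of the future does not improve the leading term.
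\end{abstract}

\section{Introduction}

A wireless base station reaches many receivers with one transmission, and network coding preserves this advantage when they lose different packets. If a large file is encoded as a whole by random linear network coding (RLNC), then $N$ receivers, each connected a fraction $p$ of the time, can all be served at rate $p$ \cite{eom}. However, each of them must store and decode the whole file at once.

The usual remedy is to code over batches of $K$ packets. Skevakis and Lambadaris \cite{sl1,sl2} studied the version in which a receiver accepts only packets of the first batch that it has not decoded. The base station sees which receivers are connected and chooses among the batches they are waiting for. The \textit{Least Received} (LR) policy chooses the earliest. It is shown in \cite{sl2} that LR minimizes the expected completion time for $N=2$, and \cite{slh} states its optimality for all $N$. These papers take the channel states to be independent from slot to slot. With memory, a receiver can return from an outage many batches behind, unable to use anything that is being sent to the others.

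We ask how much of the broadcast advantage survives such outages. For independent channels, fixed $p=1-q$ and $N\to\infty$, we obtain two results.

a) \textit{LR can lose almost all of the advantage when other policies do not.} On Gilbert--Elliott channels with a common coherence time $L\ge KN$, its throughput is $(1+o(1))\ln N/(qN)$, while the optimum is $\Theta(1/\ln N)$ (Theorem~\ref{common}).

b) \textit{In the worst case, every policy loses almost all of it.} Over all stationary ergodic channels, the smallest optimal throughput is $(1+o(1))\log_{1/p}N/N$, whatever the value of $K$ (Theorem~\ref{worst}). This is only a logarithmic factor above serving the receivers one at a time. A policy that splits them into fixed groups guarantees this rate, while the worst case for LR is $(1+o(1))/(qN)$. The channels attaining these values have coherence times that range up to $KN^{15N}$.

We are not aware of earlier results on this question. The closest are those of Swapna, Eryilmaz and Shroff \cite{ses} and Yang and Shroff \cite{ys}. They fix a Markov channel law, complete each batch before starting the next, and show that a nonvanishing throughput requires $K$ to grow at least like $\ln N$. Our bounds concern memory that is long compared with $K$, and they cover all scheduling policies. Joshi, Kochman and Wornell \cite{jkw} study in-order multicast to two users with memoryless channels and unlimited buffers. Fadel and Nosratinia \cite{fn} study unequal coherence times in fading channels without free state information.

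Several ingredients are familiar. LR resembles the longest connected queue rule of \cite{te}. Splitting the receivers into groups goes back to Ammar and Wu \cite{aw}, and serving whichever group is connected is multiuser diversity \cite{kh}. We also use Loynes' stationary queue \cite{loynes}, the addition of entropy over scales as in \cite{hs}, and the idea, known from common subsequence problems \cite{bm}, that sequences oscillating at very different frequencies align poorly.

Section II gives the model. Section III treats a common coherence time and Section IV the worst case. Section V evaluates two of the bounds numerically, and Section VI concludes.

\section{System Model}

Apart from the channels, the model is that of \cite{sl2}. Let $X_i(t)=1$ if receiver $i$ is connected (ON) in slot $t\in\mathbb Z$, and $X_i(t)=0$ if it is OFF. We call the channels \textit{admissible} if the $N$ processes $X_i$ are independent, jointly stationary and ergodic, and $\PP(X_i(t)=1)=p$.

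A \textit{Gilbert--Elliott} (GE) channel with coherence time $L\in\{1,2,\dots\}$ is the following stationary Markov chain. In each slot, with probability $1/L$, the state is redrawn and is ON with probability $p$. Otherwise it is kept. Independent GE channels are admissible, and $L=1$ is the memoryless case. We will use two elementary facts.
\begin{itemize}
\item[(G1)] From any state, after $L$ or more slots the channel is ON with probability at least $p/2$ and OFF with probability at least $q/2$.
\item[(G2)] An ON channel stays ON for $L$ more slots with probability $(1-q/L)^L\ge p$. An OFF channel stays OFF for $L$ more slots with probability at least $q$.
\end{itemize}

The \textit{count} $x_i(t)$ is the number of packets accepted by receiver $i$ up to slot $t$, with $x_i(0)=0$. Its \textit{batch ID} in slot $t$ is $\lfloor x_i(t-1)/K\rfloor$. In each slot the base station sends one coded packet from one batch. The ON receivers with that batch ID are \textit{served}, and their counts increase by one. As in \cite{sl2}, any $K$ coded packets of a batch suffice to decode it.

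A policy may use the present and past channel states and independent randomness. LR sends the smallest batch ID among the ON receivers. Writing $M(t)=\max_i x_i(t)$, we have at once:
\begin{itemize}
\item[(P)] If $M$ increases in slot $t$ under LR, then every ON receiver $i$ is served, and $x_i(t)\ge M(t)-K+1$.
\end{itemize}

We let the file be infinite and define the throughput of a policy $\pi$ by
\[
\theta^\pi=\liminf_{T\to\infty}\frac{\min_i x_i(T)}{T}.
\]
Equivalently, $\theta^\pi=\liminf F/T_F$, where $T_F$ is the completion time of the first $F$ packets. All bounds on $\theta^\pi$ hold almost surely, and $\theta^*$ is the supremum of the rates that some policy achieves almost surely.

Throughout, $p\in(0,1)$ is fixed and $q=1-p$. Asymptotic notation refers to $N\to\infty$. It is uniform in $K$ and in the channels, subject to the stated hypotheses.

\section{Throughput with a Common Coherence Time}

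\begin{theorem}\label{common}
For independent GE channels with a common coherence time $L\ge KN$,
\[
\theta^{\LR}=(1+o(1))\frac{\ln N}{qN},\qquad
\theta^*=\Theta\Big(\frac1{\ln N}\Big).
\]
\end{theorem}

\subsection{Proof for the LR Policy}

Under LR, one returning receiver stops the leaders until it reaches their batch. This gives a bound for all admissible channels. We say that receiver $i$ \textit{wakes} in slot $t$ if $X_i(t-1)=0$ and $X_i(t)=1$. Let $\sigma_i$ be the probability of this event, and let $\sigma$ be the average of the $\sigma_i$.

\begin{lemma}\label{lrupper}
For admissible channels with $qN>1$,
\[
\theta^{\LR}\le\frac{1+\ln(qN)}{qN}+\frac{K\sigma}{q}.
\]
\end{lemma}

\begin{IEEEproof}
Let $v=\ln(qN)/(qN)+K\sigma/q$. Since $\theta^{\LR}\le p$, we may assume that $v<p$. Then
\[
Q_i(t)=\sup_{s\le t}\sum_{u=s+1}^{t}\big(v-X_i(u)\big)
\]
is finite and stationary. It satisfies $Q_i(t)/t\to0$ and
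\[
Q_i(t)=\max\{0,\,Q_i(t-1)+v-X_i(t)\}.
\]
Say that $i$ \textit{blocks} slot $t$ if $X_i(t)=1$ and $Q_i(t)>K-1$. Let $b_i$ be the probability of this event.

The process $Q_i$ rises by $v$ in every OFF slot, so its long-run rate of decrease is $qv$. It falls by at most $1$ in a blocked slot. In a run of ON slots, the unblocked slots come last and $Q_i\le K$ just before them, so together they account for a fall of at most $K$. Hence $qv\le b_i+K\sigma_i$. By independence, the long-run fraction of slots that nobody blocks is
\begin{equation}\label{noblock}
\prod_i(1-b_i)\le e^{-N(qv-K\sigma)}=\frac1{qN}.
\end{equation}

Call $t\ge1$ a \textit{record} if $M(t)-vt>M(s)-vs$ for all $0\le s<t$. At a record $M$ increases. By (P), every ON receiver then satisfies, for $0\le s\le t$,
\begin{align*}
\sum_{u=s+1}^tX_i(u)&\ge x_i(t)-x_i(s)\\
&\ge M(t)-M(s)-K+1\\
&\ge v(t-s)-K+1.
\end{align*}
For all large $t$, the terms with $s<0$ in the definition of $Q_i(t)$ are negative. Thus nobody blocks a sufficiently late record. Since $M(T)-vT$ is at most the number of records up to $T$, the lemma follows from (\ref{noblock}).
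\end{IEEEproof}

For GE channels $K\sigma/q=pK/L$, which is at most $1/N$ in Theorem~\ref{common}. We now prove the matching lower bound.

\begin{lemma}\label{lrlower}
For GE channels with a common coherence time $L\ge N$, we have $\theta^{\LR}\ge(1-o(1))\ln N/(qN)$.
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon\in(0,1)$, put $v=(1-\varepsilon)\ln N/(qN)$, and let
\[
g=\lceil L/\ln N\rceil,\quad A=\lceil L\ln^2N\rceil,\quad W=\lceil L\ln^3N\rceil.
\]
Define the \textit{age} $a_i(s)=s-r$, where $r\le s-g$ is the latest slot such that $i$ is ON throughout $[r,r+g-1]$. If $i$ wakes in slot $s$, it \textit{covers} the slots $t\ge s$ with
\[
(1-v)(t-s+1)\le v\min\{a_i(s),A\}.
\]
These definitions depend only on the channels. The window $[1,W]$ is \textit{good} if
\begin{itemize}
\item[(i)] $a_i(s)\le A$ for all $i$ and all $1\le s\le W+1$, and
\item[(ii)] any $g$ consecutive slots in it include one that nobody covers.
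\end{itemize}

\textit{Progress in a good window.} Start from arbitrary counts, with minimum $m$. Call slot $t$ \textit{clear} if every receiver that is ON in $t$ has $x_i(t)\ge m+vt$. We show by induction that every uncovered slot of a good window is clear.

Suppose that this holds before slot $s$. Then
\begin{equation}\label{age}
x_i(s-1)\ge m+v(s-a_i(s))\quad\text{for all }i.
\end{equation}
Indeed, this is trivial if $r=s-a_i(s)\le0$. Otherwise $[r,r+g-1]$ contains a clear slot, in which $i$ is ON.

Now let $t$ be the first uncovered slot that is not clear. Let $y(u)$ be the smallest value of $x_i(u-1)$ among the receivers ON in slot $u$. Under LR, they all end that slot with at least $y(u)+1$ packets. In particular $y(t)+1<m+vt$. Moreover, if $u>1$, either a receiver attaining $y(u)$ wakes in slot $u$, or $y(u)\ge y(u-1)+1$. Going back from $t$, we find $s\le t$ and $i$ with
\[
x_i(s-1)+(t-s+1)<m+vt,
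\]
where $s=1$ or $i$ wakes in slot $s$. The case $s=1$ is impossible because $v<1$. In the other case, (\ref{age}) gives $(1-v)(t-s+1)<va_i(s)$. By (i), $t$ is covered, a contradiction.

Taking $s=W+1$ in (\ref{age}), we see that the minimum count grows by at least $v(W-A)$ in a good window.

\textit{Probability of (i).} By (G1) and (G2), any $2L$ consecutive slots contain $g$ consecutive ON slots with probability at least $p^2/2$, given the past. An interval of length $\lfloor A/2\rfloor$ therefore fails to contain them with probability $e^{-\Omega(\ln^2N)}$. A union bound over the receivers and over $O(\ln N)$ such intervals tiling $[1-A,W]$ gives (i) with probability $1-o(1)$.

\textit{Probability of (ii).} Read a channel backwards from a slot in which it wakes. Its OFF and ON runs are independent. The OFF runs have mean $L/p$, and each ON run has length at least $g$ with probability at least $1-g/L$. By Wald's identity, the mean age on waking is at most
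\[
\frac{L/p+g}{1-g/L}=(1+o(1))\frac Lp.
\]
Waking occurs at rate $pq/L$. Hence a given receiver covers a given slot with probability $\alpha\le(1+o(1))qv$. For large $N$, a slot is uncovered with probability $\beta=(1-\alpha)^N\ge N^{-1+\varepsilon/2}$.

Each waking covers at most $w=\lceil2vA\rceil=O(L\ln^3N/N)$ slots. In an interval of length $\lfloor g/2\rfloor$, choose $n=\Omega(N/\ln^4N)$ slots spaced $w$ apart. To cover two of them, a receiver must wake in each of two disjoint intervals of length $w$, which has probability at most $(w/L)^2$. So two chosen slots are both uncovered with probability at most
\[
\big(1-2\alpha+(w/L)^2\big)^N\le \beta^2\big(1+O(\ln^6N/N)\big).
\]
By Chebyshev's inequality, all $n$ slots are covered with probability at most
\[
\frac1{n\beta}+O\Big(\frac{\ln^6N}N\Big)=O(N^{-\varepsilon/2}\ln^4N).
\]
A union bound over $O(\ln^4N)$ intervals tiling the window gives (ii) with probability $1-o(1)$.

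GE channels are mixing, so a fraction $1-o(1)$ of the successive windows are good. Thus $\theta^{\LR}\ge(1-o(1))v$, and $\varepsilon$ was arbitrary.
\end{IEEEproof}

\subsection{Proof for the Optimal Policy}

It is better to let returning receivers wait and share their retransmissions. The \textit{Cyclic} policy does this with a data carousel. It cuts the file into segments of $\ell=K\lceil L/K\rceil$ packets. A \textit{pass} sends $K$ coded packets from each batch of the current segment, in order. Rounds of two passes are repeated until everybody has the segment.

\begin{lemma}\label{cyclic}
For GE channels with a common coherence time $L\ge K$, the Cyclic policy has throughput at least $p^3/(6+4\ln N)$.
\end{lemma}

\begin{IEEEproof}
A receiver that is ON throughout a pass completes the segment. Since $L\le\ell\le2L$, (G1) and (G2) show that this happens in the second pass of a round with probability at least $p^3/2$, given everything before the round. So, given the past, a segment takes more than $r$ rounds with probability at most $\min\{1,Ne^{-rp^3/2}\}$. The numbers of rounds are therefore dominated by i.i.d.\ variables with mean at most $1+2(1+\ln N)/p^3$. A round lasts $2\ell$ slots, and the law of large numbers gives the bound.
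\end{IEEEproof}

For the converse, let $t_i(j)$ be the slot in which $x_i$ reaches $j$. The index $j$ is \textit{active} in a set of slots if some $t_i(j)$ lies in that set.

\begin{lemma}\label{count}
Under any schedule, at most $d+NK$ indices are active in $d$ consecutive slots.
\end{lemma}

\begin{IEEEproof}
The indices reached by one receiver in these slots form an interval. Partition the union of these intervals into at most $N$ intervals, each assigned to a receiver that reaches all its indices. Delete the last $K-1$ indices of each part. Two remaining indices are either assigned to the same receiver or differ by at least $K$. Receivers served together have counts that differ by less than $K$. In both cases, then, the assigned receivers reach the two indices in different slots. So at most $d$ indices remain.
\end{IEEEproof}

\begin{lemma}\label{logconv}
For GE channels with a common coherence time $L\ge KN$, we have $\theta^*=O(1/\ln N)$.
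\end{lemma}

\begin{IEEEproof}
Divide time into periods of $L$ slots. At the start of a period, let $U_j$ be the set of receivers with count below $j$, and let $O_j\subseteq U_j$ consist of those that were OFF in the preceding slot. Put $\gamma=q/4$. The period is \textit{regular} if, for every $j$:
\begin{itemize}
\item[(a)] if $|U_j|\ge\sqrt N$, at least $\gamma|U_j|$ members of $U_j$ are OFF in its last slot;
\item[(b)] if $|O_j|\ge\sqrt N$, at least $\gamma|O_j|$ members of $O_j$ are OFF throughout it.
\end{itemize}
Each of the two families of sets is determined by the past and is nested, so it has at most $N$ distinct nonempty members. By (G1), (G2) and Chernoff's bound, a period is irregular with conditional probability at most $2Ne^{-q\sqrt N/16}$. For large $N$, the long-run fraction of irregular periods is thus at most $1/N$.

Let $T$ be a large multiple of $L$, and let $F=\min_ix_i(T)$. By Lemma~\ref{count}, at most $2L$ indices are active in a period. Discard every $j\le F$ that is active in the first period, in an irregular period, or just after an irregular period. This discards $O(T/N)$ indices.

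Consider a remaining index $j$ and a maximal run of $r$ periods in which it is active. The preceding period is regular and leaves $U_j$ unchanged. Let $u$ be the size of $U_j$ in that period. If $\gamma^{2r}u\ge\sqrt N$, one use of (a) and $r$ uses of (b) show that
\[
|U_j|\ge\gamma^{r+1}u\ge\gamma^{2r}u
\]
after the run. Initially $|U_j|=N$, and by time $T$ the set is empty. Hence the number $m$ of periods in which $j$ is active satisfies $\gamma^{2m}N<\sqrt N$, that is, $m>\ln N/(4\ln(1/\gamma))$. The sum of these numbers over all indices is at most $2T$. Therefore $F=O(T/\ln N)$.
\end{IEEEproof}

Lemmas \ref{lrupper}, \ref{lrlower}, \ref{cyclic} and \ref{logconv} prove Theorem~\ref{common}.

\section{Worst-Case Throughput}

The Cyclic policy relies on all outages having a similar length. We now drop this assumption. Independent GE channels are called \textit{separated} if their coherence times satisfy
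\[
L_k\ge N^{15}L_{k-1}\quad(1\le k\le N),\qquad\text{where }L_0=K.
\]

\begin{theorem}\label{worst}
For every $K$ and all admissible channels,
\[
\theta^*\ge(1-o(1))\frac{\log_{1/p}N}{N},\qquad
\theta^{\LR}\ge\frac{1-o(1)}{qN}.
\]
For separated channels,
\[
\theta^*\le(1+o(1))\frac{\log_{1/p}N}{N},\qquad
\theta^{\LR}\le\frac{1+o(1)}{qN}.
\]
The upper bound on $\theta^*$ holds even for schedules that know all future channel states.
\end{theorem}

\subsection{Proof of the Lower Bounds}

\subsubsection{The Fixed Groups policy}
Let $n=\lfloor\log_{1/p}(N/\ln^2N)\rfloor$. Split the receivers into $G=\lceil N/n\rceil$ groups of size $n$, filling the last group with simulated memoryless channels. Each group has a counter $z$, initially $0$. In each slot, choose uniformly among the groups whose members are all ON, if there are any. Send batch $\lfloor z/K\rfloor$ for that group and increase its counter by one.

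By induction, every receiver's count is at least the counter of its group. Each counter grows at rate $(1-(1-p^n)^G)/G$. Since $Gp^n\ge\ln^2N/n\to\infty$, this rate is $(1-o(1))\log_{1/p}N/N$.

\subsubsection{The LR policy}
Call a slot \textit{poor} if more than $N_0=qN+N^{2/3}$ receivers are OFF. By Hoeffding's inequality, this has probability at most $e^{-2N^{1/3}}$.

During the first $K$ transmissions of a batch, nobody is beyond that batch, so LR serves every ON receiver. The packets of the batch still missing afterwards number, in total, the sum of the numbers of OFF receivers in those $K$ slots. Each later transmission of the batch supplies at least one of them.

Let $T$ be large, and let $F$ be the largest multiple of $K$ with $F(1+N_0)\le(1-1/N)T$. The number of slots up to $T$ spent on the first $F$ packets is at most
\[
F(1+N_0)+N\cdot\#\{\text{poor slots}\}\le\Big(1-\frac1{2N}\Big)T.
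\]
Let $U=\{i:x_i(T)<F\}$. Every slot in which a member of $U$ is ON is spent on these packets. The ergodic theorem, applied to all $2^N$ possible sets $U$, gives $q^{|U|}\ge1/(3N)$. So $|U|\le u:=\log_{1/q}(3N)$.

After time $T$, whenever a receiver with count below $F$ is ON, LR serves such a receiver. This can happen at most $uF$ times. For large $T$, every receiver is ON more than $uF$ times in the next $\lceil2uF/p\rceil$ slots. Hence $T_F\le(1+O(\ln N/N))T$, which proves $\theta^{\LR}\ge(1-o(1))/(qN)$.

\subsection{Multiscale Formulation}

From now on the channels are separated. The idea of the upper bounds is as follows. When receiver $k$ has an outage, the receivers being served with it either go on without it or wait. Going on costs an extra transmission of each packet, which cannot also repair an outage on another time scale. Waiting confines the transmissions to a fraction $p$ of the slots, and these restrictions multiply over the scales.

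Let $d_k$ and $e_k$ be the smallest powers of two with
\[
d_k\ge N^{10}L_k,\qquad e_k\ge N^6L_k.
\]
Partition the positive slots into consecutive \textit{$k$-blocks} of length $d_k$, for $0\le k\le N$, and into \textit{$k$-frames} of length $e_k$, for $1\le k\le N$. Each $k$-block is a union of $k$-frames, and each $k$-frame is a union of $(k-1)$-blocks. Also
\[
d_{k-1}/L_k\le2N^{-5},\qquad e_k/d_k\le2N^{-4}.
\]

A $k$-frame is \textit{typical} if at most a fraction $p+2/N$ of its $(k-1)$-blocks contain an ON slot of receiver $k$, and at most a fraction $q+2/N$ contain an OFF slot of receiver $k$.

The process $X_k$ is nonconstant on a given $(k-1)$-block with probability at most $2N^{-5}$. Its average over a $k$-frame has variance at most $2pqL_k/e_k\le N^{-6}$. By the inequalities of Markov and Chebyshev, a frame is atypical with probability at most $3N^{-4}$. So almost surely, for all large multiples $T$ of $d_N$:
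\begin{itemize}
\item[(E)] For every $k$, only $O(N^{-4}T)$ slots of $[1,T]$ lie in an atypical $k$-frame or in a $(k-1)$-block on which $X_k$ is nonconstant. Also, only $O(N^{-4}T)$ slots have fewer than $qN-N^{2/3}$ receivers OFF.
\end{itemize}

Fix such a realization, such a $T$, and an arbitrary schedule. Let $F=\min_ix_i(T)$. We may assume that $F\ge T/N$, since otherwise $F/T$ satisfies both upper bounds. The only randomness left will be an index $J$, uniform on $\{1,\dots,F\}$.

If $t(1)<\dots<t(F)$ are slots of $[1,T]$ and $\tau=t(J)$, then for every set $S$ of slots,
\begin{equation}\label{density}
\PP(\tau\in S)\le N|S|/T.
\end{equation}

Let $R(j)$ be the number of $0$-blocks in which $j$ is active. Say that $j$ \textit{splits at $k$} if it is active in two different $(k-1)$-blocks of the same $k$-block. The number of $k$-blocks in which $j$ is active is nonincreasing in $k$, and it drops at each split. Together with Lemma~\ref{count}, applied to the $0$-blocks, this gives
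\begin{gather}
\#\{k: j\text{ splits at }k\}\le R(j),\label{splits}\\
\bar R:=\E R(J)\le(1+N^{-9})\,T/F.\label{rbar}
\end{gather}

The next lemma limits the amount of waiting. Here $H$ is the binary entropy in nats.

\begin{lemma}\label{entropy}
Let $\tau$ be as in (\ref{density}), let $0<a<1$ and $0\le\eta\le1/2$, and for each $k$ let $G_k$ be a union of $(k-1)$-blocks. Call a $k$-frame $B$ \textit{tilted} if
\[
|G_k\cap B|\le a|B|,\qquad\PP(\tau\in G_k\mid\tau\in B)\ge1-\eta.
\]
Let $Y$ be the number of $k$ for which $\tau$ lies in a tilted $k$-frame. Then
\[
\big((1-\eta)\ln(1/a)-H(\eta)\big)\,\E Y\le\ln N.
\]
\end{lemma}

\begin{IEEEproof}
By (\ref{density}), the relative entropy of $\tau$ with respect to the uniform law on $[1,T]$ is at most $\ln N$. Reveal in turn the $N$-block of $\tau$, its $N$-frame, its $(N-1)$-block, and so on, ending with $\tau$ itself. The chain rule writes the relative entropy as a sum of nonnegative conditional terms.

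Consider the step from a tilted $k$-frame $B$ to a $(k-1)$-block, and let $\lambda=\PP(\tau\in G_k\mid\tau\in B)$. By data processing, the conditional relative entropy is at least
\[
\lambda\ln(1/a)-H(\lambda)\ge(1-\eta)\ln(1/a)-H(\eta).
\]
Averaging over the frames and summing over $k$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of the Upper Bounds}

\subsubsection{Arbitrary schedules}
Put $\eta=(\ln N)^{-1/2}$. Receiver $k$ is \textit{steady at $j$} if, in every subinterval of $\{1,\dots,F\}$ containing $j$, at most a fraction $\eta$ of the indices split at $k$.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Apply this to the intervals in which more than a fraction $\eta$ of the indices split at $k$. We obtain
\[
\PP(k\text{ is not steady at }J)\le\frac2\eta\,\PP(J\text{ splits at }k).
\]
By (\ref{splits}),
\begin{equation}\label{steady}
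\E\,\#\{k:k\text{ is steady at }J\}\ge N-2\bar R/\eta.
\end{equation}

Let $Z_i(j)$ be the number of receivers $k$ that are steady at $j$ and have $t_k(j)$ in the same $0$-block as $t_i(j)$.

\begin{lemma}\label{company}
There is $\nu=(1+o(1))\log_{1/p}N$ such that $\E Z_i(J)\le\nu$ for every $i$.
\end{lemma}

\begin{IEEEproof}
We apply Lemma~\ref{entropy} with $\tau=t_i(J)$ and $a=p+2/N$. Let $G_k$ be the union of the $(k-1)$-blocks that contain an ON slot of receiver $k$.

For an interval $S$ of slots and a receiver $r$, the set $I_r(S)=\{j\le F:t_r(j)\in S\}$ is an interval. A $k$-frame $B$ inside a $k$-block $D$ is \textit{mixed} if $I_i(B)$ meets $I_k(D)$ without being contained in it. The intervals $I_i(B)$ are disjoint, so $D$ contains at most two mixed frames. By (E) and (\ref{density}), the $k$-frame of $\tau$ is mixed or atypical with probability $O(N^{-3})$.

Suppose that $k$ is counted in $Z_i(j)$, and that the $k$-frame $B\subseteq D$ containing $t_i(j)$ is typical and not mixed. Then $j\in I_i(B)\cap I_k(D)$, so $I_i(B)\subseteq I_k(D)$. Thus $t_i(j')$ and $t_k(j')$ both lie in $D$ for every $j'\in I_i(B)$.

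Since $k$ is steady at $j$, at least a fraction $1-\eta$ of these $j'$ do not split at $k$. For them, $t_i(j')$ and $t_k(j')$ lie in the same $(k-1)$-block. Receiver $k$ is ON in slot $t_k(j')$, so $t_i(j')\in G_k$. Hence $B$ is tilted. Lemma~\ref{entropy} now gives
\[
\E Z_i(J)\le\frac{\ln N}{(1-\eta)\ln(1/a)-H(\eta)}+O(N^{-2}),
\]
as required.
\end{IEEEproof}

For each of the $R(j)$ $0$-blocks $C$ in which $j$ is active, let $g_C$ be the number of receivers $k$ that are steady at $j$ and have $t_k(j)\in C$. Then $\sum_Cg_C^2\le\sum_iZ_i(j)$. Sum the inequality $2\nu g_C\le\nu^2+g_C^2$ over $C$, and average over $j$. By (\ref{steady}) and Lemma~\ref{company},
\[
2\nu(N-2\bar R/\eta)\le\nu^2\bar R+\nu N,
\]
that is, $N\le(\nu+4/\eta)\bar R$. Since $4/\eta=o(\ln N)$, (\ref{rbar}) yields
\[
\frac FT\le(1+o(1))\frac{\log_{1/p}N}{N}.
\]
The schedule was chosen after the channel realization, so this bound also covers schedules that know the future.

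\subsubsection{The LR policy}
Let $t(j)=\min_it_i(j)$ be the slot in which $M$ reaches $j$. We apply Lemma~\ref{entropy} with $\tau=t(J)$, $\eta=0$ and $a=q+2/N$. This time $G_k$ is the union of the $(k-1)$-blocks that contain an OFF slot of receiver $k$. The lemma gives $\E Y=O(\ln N)$.

Fix $k$ and a $k$-block $D$. Let $j_1$ and $j_2$ be the first and last indices $j\le F$ with $t(j)\in D$ and $X_k(t(j))=1$, if such indices exist. By (P), receiver $k$ is served in slot $t(j_1)$ and reaches a count of at most $j_1$. In slot $t(j_2)$ it reaches a count above $j_2-K$. Therefore
\begin{equation}\label{between}
t_k(j)\in D\qquad\text{for }j_1\le j\le j_2-K.
\end{equation}

In every $k$-block, discard the indices in $(j_2-K,j_2]$, and those $j$ for which $t(j)$ lies in the $k$-frame of $t(j_1)$ or of $t(j_2)$. Also discard $j$ if $t(j)$ is one of the exceptional slots for $k$ in (E). By (\ref{density}), $J$ is discarded with probability $O(N^{-3})$.

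Let $j$ be a remaining index with $t(j)\in D$ and $X_k(t(j))=0$. There are two cases.
\begin{itemize}
\item Suppose that $j_1\le j\le j_2-K$. Receiver $k$ is OFF throughout the $(k-1)$-block of $t(j)$. By (\ref{between}), $t_k(j)$ lies in another $(k-1)$-block of $D$. So $j$ splits at $k$.
\item Otherwise $j\notin[j_1,j_2]$, or $j_1$ and $j_2$ do not exist. The $k$-frame $B$ of $t(j)$ contains neither $t(j_1)$ nor $t(j_2)$, so $X_k(t(j'))=0$ whenever $t(j')\in B$. Since $B$ is typical, it is tilted.
\end{itemize}

Summing over $k$ and using (\ref{splits}), we find that the expected number of receivers OFF in slot $\tau$ is at most $\bar R+O(\ln N)$. By (E) and (\ref{density}), this number is at least $(1-o(1))qN$. Now (\ref{rbar}) gives $F/T\le(1+o(1))/(qN)$, which completes the proof of Theorem~\ref{worst}.

\subsubsection{Larger buffers}
The upper bounds on $\theta^*$ use the acceptance rule only through three facts. A count grows by at most one per slot, it grows only in ON slots, and receivers served together have counts that differ by less than $K$.

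Suppose that a receiver may store packets from $w$ consecutive batches, beginning with its first undecoded one, and let its count be its number of useful packets. A receiver that can use batch $b$ then has a count in $[(b-w+1)K,(b+w)K)$. So both upper bounds on $\theta^*$ still hold, with $K$ replaced by $(2w-1)K$ in the hypotheses. No finite $w$ changes the leading term of the worst-case optimal throughput.

\section{Numerical Comparison}

Lemmas \ref{lrupper} and \ref{cyclic} hold for finite $N$. Table~\ref{tab} evaluates them for GE channels with $p=0.8$ and $L=10^4K$. The entries are bounds and do not come from simulation.

\begin{table}[ht]
\centering
\caption{Throughput bounds for $p=0.8$ and $L=10^4K$}
\label{tab}
\begin{tabular}{ccc}
\hline
$N$ & LR, at most & Cyclic, at least\\
\hline
$10^4$ & $0.00440$ & $0.0119$\\
$10^5$ & $0.00063$ & $0.0098$\\
$10^6$ & $0.00015$ & $0.0083$\\
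\hline
\end{tabular}
\end{table}

The same two lemmas show that LR fails well before $L$ reaches $KN$. The ratio of the Cyclic throughput to the LR throughput tends to infinity whenever $N\to\infty$ and $L/(K\ln N)\to\infty$.

\section{Conclusions}

Discarding out-of-order packets is expensive when outages are much longer than a batch. On GE channels with a common coherence time $L\ge KN$, LR is a factor $\Theta(N/\ln^2N)$ below the optimum, and a cyclic schedule attains the optimal order. Over all admissible channels, the throughput that can be guaranteed is $(1+o(1))\log_{1/p}N/N$ for every $K$. The Fixed Groups policy attains it knowing only $p$, while the guarantee of LR is smaller by a logarithmic factor.

The separated channels have extremely long coherence times. We have not determined the worst case when all coherence times are at most $K$ times a polynomial in $N$. The constant in $\theta^*=\Theta(1/\ln N)$ also remains open.

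\end{document}
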